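# Topological Entropy and Control Time in Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological entropy $h$ of a Boolean control network (BCN) is the growth rate of the number of its state trajectories. It is usually read as a measure of the power of the control. We determine what it guarantees about the time needed to steer one state to another.

Let $n$ be the number of state variables and let $\Delta=2^ne^{-h}$. For every small $\varepsilon>0$ there is a set of states $Y$ whose internal trajectories have entropy at least $h-\varepsilon$, and in which any state can be steered to any other and back, without leaving $Y$, in at most
$$(2+o(1))\,\Delta\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
steps. The term $o(1)$ depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$. For BCNs with maximal entropy, and one-way trajectories that may leave $Y$, the constant $2$ can be replaced by $1$. Both constants are best possible.

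## 1 Introduction

A Boolean network is a discrete-time system whose state variables are binary. Since the work of Kauffman (1969), such networks have been a standard model of gene regulation. Adding binary inputs gives a Boolean control network (BCN). One example is the mammalian cell cycle model of Fauré et al. (2006).

The algebraic state-space representation (ASSR) of Cheng, Qi and Li (2011) turns many questions about BCNs into questions about non-negative matrices. It has been used to characterize controllability in the presence of forbidden states (Laschov and Margaliot, 2012) and to study minimum-time control (Laschov and Margaliot, 2013). Hochma et al. (2013) introduced the topological entropy of a BCN and expressed it through a Perron root in the ASSR.

Laschov and Margaliot (2014) characterized the BCNs with $m$ inputs whose entropy takes the largest possible value, $m\log2$. They interpreted entropy as an indicator of how powerful the control is, and asked what it means in biological models. Their results give the interpretation a precise form in one case: a BCN with $n$ state variables has entropy $n\log2$ exactly when every state can be steered to every state in one step.

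It is not clear how much of this survives below $n\log 2$. Entropy counts arbitrarily long trajectories, and a controllable BCN with entropy at least $n\log 2-\log(4/3)$ can need $2^{n-2}$ steps to connect two states (Example 1).

Graph theory offers related bounds. A connected undirected graph with $N$ vertices and minimum degree $\delta$ has diameter $O(N/\delta)$ (Erdős et al., 1989), but directed graphs obey no such bound. A directed graph with minimum out-degree $\delta$ has a cycle of length at most $N/\delta+O(1)$ (Chvátal and Szemerédi, 1983; Shen, 2002), and Aharoni et al. (2023) bounded the shortest cycle when the degrees are not uniform. A single cycle, however, carries no entropy. The decomposition methods of Seymour (1995) and Fox, Keevash and Sudakov (2010) bound the number of deleted edges or vertices, whereas deleting one edge can destroy all the entropy. Richeson and Wiseman (2008) worked in the opposite direction, deducing entropy from fast chain mixing.

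In this paper we show that all but $\varepsilon$ of the entropy $h$ of any BCN is carried by a set of states on which the network is controllable in time $O_\varepsilon(2^ne^{-h})$. The bound involves the network only through the deficit $n\log2-h$. We find the asymptotically exact dependence on $\varepsilon$ as $\varepsilon\to0$, both for general BCNs and for BCNs with maximal entropy. In the second case the steering trajectory is allowed to leave the set. We are not aware of any earlier bound that depends only on the deficit and on $\varepsilon$.

Section 2 fixes notation and recalls the tools we use. Section 3 states and proves the results, and Section 4 lists some open questions.

## 2 Preliminaries

Logarithms are natural. A BCN is a system
$$X(k+1)=f(X(k),U(k)),\qquad X(k)\in\{0,1\}^n,\quad U(k)\in\{0,1\}^m,$$
with $m\le n$. Its ASSR is $x(k+1)=L\ltimes u(k)\ltimes x(k)$, where states and inputs are encoded as canonical vectors and $\ltimes$ is the semi-tensor product. Let $M$ be the entrywise OR of the matrices $L\ltimes u$ over the $2^m$ input values.

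We work with the transpose $A:=M'$. It is indexed by the set $V$ of all $N:=2^n$ states, and $A_{ab}=1$ exactly when some input takes $a$ to $b$ in one step. In that case $b$ is a *successor* of $a$. Thus $A$ is the adjacency matrix of the *transition graph*. Every directed graph on $2^n$ vertices, with loops allowed and all out-degrees between $1$ and $2^m$, is the transition graph of a BCN with $m$ inputs.

The *topological entropy* $h$ is the limit of $j^{-1}\log$ of the number of state trajectories of length $j$. Write $\rho(\cdot)$ for the spectral radius.

**Theorem 1** (Hochma et al., 2013). *The topological entropy is $h=\log\lambda$, where $\lambda:=\rho(A)$.*

Our bounds are stated in terms of
$$\Delta:=2^ne^{-h}=N/\lambda\ \ge 1 .$$
A BCN with maximal entropy has $\Delta=2^{n-m}$.

For $Y\subseteq V$, let $A_Y$ be the corresponding principal submatrix. Then $h(Y):=\log\rho(A_Y)$ is the entropy of the trajectories that stay in $Y$. Note that $|Y|\ge e^{h(Y)}$. Let $d(a,b)$ be the least number of steps in which $a$ can be steered to $b$. Let $d_Y(a,b)$ be the least number when all states outside $Y$ are forbidden.

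**Example 1.** Let $m=n$, and let $t,w$ be positive integers with $2tw<N$. Divide the states into a *hub* of $N_0:=N-2tw$ states and two *branches*, each made of $t$ layers of $w$ states. The successors of a hub state are all hub states and the first layers of both branches. The successors of a state in layer $j<t$ are the states in layer $j+1$ of its branch. The successors of a state in layer $t$ are the hub states.

The hub together with $r\in\{1,2\}$ branches has spectral radius $\lambda_r$, where
$$\lambda_r=N_0\bigl(1+r(w/\lambda_r)^t\bigr).\tag{1}$$
Indeed, a positive eigenvector takes the value $1$ on the hub and $(N_0/\lambda_r)(w/\lambda_r)^{t-j}$ on layer $j$. Hence $\Delta\le N/N_0$. Steering from the first layer of one branch to the last layer of the other takes $2t$ steps.

For $w=1$ and $t=N/8$ we have $\Delta\le4/3$, yet some transfers take $2^{n-2}$ steps. Moreover, $A$ is irreducible, so every proper subset of the states has entropy less than $h$. A bound on the control time in terms of $\Delta$ must therefore give up some entropy.

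We recall two classical results.

**Theorem 2** (Horn and Johnson, 1985, Ch. 8). *Let $B$ be a non-negative square matrix. Then $\rho(B)$ is an eigenvalue of $B$, and no principal submatrix has a larger spectral radius. For every positive vector $y$,*
$$\min_i\,(By)_i/y_i\le\rho(B)\le\max_i\,(By)_i/y_i .$$

**Theorem 3** (Turán's second main theorem; see Montgomery, 1994, Ch. 5). *Let $z_1,\dots,z_\nu$ be complex numbers with $\max_i|z_i|=1$, and let $k_0\ge0$ be an integer. Then*
$$\max_{k_0<k\le k_0+\nu}\ \bigl|z_1^k+\dots+z_\nu^k\bigr|\ \ge\ \Bigl(\frac{\nu}{8e(k_0+\nu)}\Bigr)^{\nu}.$$

## 3 Main results

For $0<\varepsilon\le e^{-7}$ put
$$\ell:=\log(1/\varepsilon),\qquad H:=\lceil \ell^2/\varepsilon\rceil,\qquad s_\varepsilon:=\ell/\log\ell,$$
and
$$K(\varepsilon):=\frac{\log H+520s_\varepsilon+212}{\log s_\varepsilon}.$$
We have not optimized the numerical constants. What matters is that $K$ depends only on $\varepsilon$, and that
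$$K(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .$$

**Theorem 4.** *For every BCN and every $0<\varepsilon\le e^{-7}$ there is a set of states $Y$ such that $h(Y)\ge h-\varepsilon$ and*
$$d_Y(a,b)+d_Y(b,a)\le 2K(\varepsilon)\,\Delta\qquad\text{for all }a,b\in Y.$$

The next result concerns the class characterized by Laschov and Margaliot (2014).

**Theorem 5.** *Suppose that $h=\log v$, where $v$ is the largest number of successors of a state. This holds, in particular, if $h=m\log2$. Then for every $0<\varepsilon\le e^{-7}$ there is a set of states $Y$ such that $h(Y)\ge h-\varepsilon$ and*
$$d(a,b)\le K(\varepsilon)\,\Delta\qquad\text{for all }a,b\in Y.$$

Both bounds are asymptotically attained, even by one-way trajectories that may leave $Y$.

**Theorem 6.** *The following hold for all sufficiently small $\varepsilon$, with $o(1)$ depending only on $\varepsilon$.*

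*(a) If $2^n\ge2\ell$, there is a BCN with $m=n$ in which every set $Y$ with $h(Y)\ge h-\varepsilon$ contains states $a,b$ with $d(a,b)\ge(2-o(1))K(\varepsilon)\Delta$.*

*(b) If $2^m\ge2\ell$ and $2^{n-m}\ge\ell$, there is a BCN with $h=m\log2$ in which every set $Y$ with $h(Y)\ge h-\varepsilon$ contains states $a,b$ with $d(a,b)\ge(1-o(1))K(\varepsilon)\Delta$.*

**Remark 1.** If the deficit $n\log2-h$ is bounded and $\varepsilon$ is fixed, the control time in Theorem 4 is bounded independently of $n$. If the deficit is $O(\log n)$, the control time is polynomial in $n$ even for $\varepsilon=2^{-n}$.

**Remark 2.** The proof of Theorem 4 applies to any directed graph with $N$ vertices and spectral radius $\lambda>0$. It gives a strongly connected induced subgraph with spectral radius at least $e^{-\varepsilon}\lambda$ and diameter at most $2K(\varepsilon)N/\lambda$.

The proofs of the upper bounds have three parts. We first show that distant states are joined by few trajectories. We then find a state $c$ that lies on many long closed trajectories. Finally, we discard the states that these trajectories rarely visit. The remaining states are joined by many trajectories through $c$, so they are close to each other.

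### 3.1 Trajectories between distant states

In this subsection $A$ is the adjacency matrix of an arbitrary directed graph on a set $V$ of $N$ vertices, with loops allowed. Each vertex $a$ has a weight $p_a>0$. Let $P:=\operatorname{diag}(p_a)$ and $p(Y):=\sum_{a\in Y}p_a$.

A *walk* is a finite sequence of vertices in which each entry after the first is a successor of the preceding one. Its *weight* is the product of the weights of its entries, and the empty walk has weight $1$. Its *interior* is obtained by deleting the first and last entries.

If $\rho(PA)<1$, define the *Green matrix*
$$G:=A(I-PA)^{-1}=A+APA+APAPA+\cdots .$$
The entry $G(a,b)$ is the sum of the weights of the interiors of all walks from $a$ to $b$ with at least one step.

**Lemma 1.** *Suppose that $\rho(PA)\le1$. With the weights $p_a/2$, the total weight of all walks is at most $e^{p(V)}$. Moreover, there is a vector $y$ with $1\le y_a\le e^{p(V)}$ for all $a$, and $APy\le2y$.*

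*Proof.* Let $y:=\sum_{k\ge0}(AP/2)^k\mathbf 1$, so that $y=\mathbf 1+APy/2$. Number the vertices so that $y_1\le\dots\le y_N$, and put
$$\sigma_i:=1+\tfrac12\sum_{j\le i}p_jy_j .$$
Then $\sigma_N$ is the total weight in question, and $1\le y_a\le\sigma_N$ for all $a$.

Fix $i$. The principal submatrix of $AP$ on $\{i,\dots,N\}$ has spectral radius at most $1$. By Theorem 2, some $a\ge i$ satisfies $\sum_{j\ge i}A_{aj}p_jy_j\le y_a$. Hence $y_a\le\sigma_{i-1}+y_a/2$, and so $y_i\le y_a\le2\sigma_{i-1}$. It follows that $\sigma_i\le(1+p_i)\sigma_{i-1}$. Since $\sigma_0=1$, we get $\sigma_N\le e^{p(V)}$. $\square$

For vertices $a,b$ define the polynomial
$$F_{ab}(z):=\det(I-zPA)\,\bigl[A(I-zPA)^{-1}\bigr]_{ab}.$$
The next lemma combines a diagonal scaling with the matrix form of the resolvent inequality of Carleman (1921).

**Lemma 2.** *Suppose that $\rho(PA)\le1$ and $p(V)\le D$, where $D\ge1$. If $R\ge1$ and $|z|\le R$, then*
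$$|\det(I-zPA)|\le e^{2R^2D}\qquad\text{and}\qquad|F_{ab}(z)|\le e^{4R^2D}.$$

*Proof.* Take $y$ from Lemma 1. Let $Q:=\operatorname{diag}(\sqrt{p_iy_i})$ and $B:=Q^{-1}PAQ$. Then $0\le\operatorname{tr}B\le D$. Since the entries of $A$ are $0$ or $1$, the Frobenius norm of $B$ satisfies
$$\|B\|_F^2=\sum_ip_i\,(APy)_i/y_i\le2D .$$
The squares of the singular values of $I-zB$ therefore sum to at most $N+4R^2D$.

The modulus of a determinant is the product of all the singular values. The operator norm of the adjugate is the product of the $N-1$ largest. Using $\xi\le e^{(\xi^2-1)/2}$ for each singular value $\xi$, we obtain
$$|\det(I-zB)|\le e^{2R^2D},\qquad\|\operatorname{adj}(I-zB)\|\le e^{2R^2D+1/2}.$$
Next,
$$A(I-zPA)^{-1}=A+z\,(AQ)(I-zB)^{-1}(Q^{-1}PA).$$
Row $a$ of $AQ$ has squared norm $(APy)_a\le2e^D$. Column $b$ of $Q^{-1}PA$ has squared norm at most $\sum_ip_i/y_i\le D$. Thus
$$|F_{ab}(z)|\le e^{2R^2D}\Bigl(1+R\sqrt{2De^{D+1}}\Bigr)\le e^{4R^2D}.\qquad\square$$

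The following estimate is our main tool. It is related in spirit to the resolvent decay bounds of Combes and Thomas (1973). Here the matrix need not be symmetric, and its closeness to singularity enters only through a determinant.

**Proposition 7.** *Suppose that $\rho(PA)<1$ and $p(V)\le D$, where $D\ge1$. If $d(a,b)<\infty$, then for every $s>1$,*
$$\det(I-PA)\,G(a,b)\le s^{-d(a,b)}\,e^{260sD}.$$

*Proof.* The left-hand side is $F_{ab}(1)$. We first bound $F_{ab}$ on the circle $|z|=1/8$.

Write $d:=d(a,b)$. Let $V_j$ be the *layer* of vertices at distance exactly $j$ from $a$, and let $w_j:=p(V_j)$. One step of a walk raises the layer index by at most one. Call $j\in\{1,\dots,d-1\}$ *good* if
$$w_{j-k}+\dots+w_{j-1}\le k\log2\qquad\text{for all }1\le k\le j.\tag{2}$$

To count the good indices, take the largest $j$ that is not good and a $k$ for which (2) fails. Discard the indices $j-k+1,\dots,j$, and repeat among the indices up to $j-k$. The sums that violate (2) in this process involve disjoint sets of layers. So at most $D/\log2$ indices are discarded, and the number $q$ of good indices satisfies
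$$q\ge d-1-D/\log2\ge d-3D.$$

Now use the weights $p_i/8$. Let $j$ be good, and consider the non-empty walks that lie in $V_0\cup\dots\cup V_{j-1}$ and end in $V_{j-1}$. If the lowest layer visited by such a walk is $V_{j-k}$, then the walk has at least $k$ entries and lies in $V_{j-k}\cup\dots\cup V_{j-1}$. Apply Lemma 1 to the subgraph induced on these $k$ layers, and use (2). Summing over $k$, the total weight of the walks considered is at most
$$\sum_{k\ge1}4^{-k}2^k=1 .$$

Cut the interior of a walk from $a$ to $b$ at its first visit to each good layer. The piece before the first visit to a good layer $V_j$ is either empty or of the kind just considered. The possible pieces therefore have total weight at most $2$. The possible vertices of that first visit have total weight at most $w_j/8$. The possible final pieces have total weight at most $e^D$, by Lemma 1.

Consequently, the Green matrix $G_{1/8}$ for the weights $p_i/8$ satisfies $G_{1/8}(a,b)\le e^D\prod_{j\text{ good}}w_j$. Put $\bar s:=64s$. Since $\bar sw_j\le e^{\bar sw_j}$ and $\bar s^{\,3D}\le e^{3\bar sD}$,
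$$G_{1/8}(a,b)\le\bar s^{\,-q}e^{(1+\bar s)D}\le\bar s^{\,-d}e^{(1+4\bar s)D}.$$
The power series of $A(I-zPA)^{-1}$ has non-negative coefficients. So the determinant bound in Lemma 2 gives
$$|F_{ab}(z)|\le\bar s^{\,-d}e^{260sD}\qquad\text{for }|z|=1/8 .$$

On the circle $|z|=R:=\sqrt s$, Lemma 2 gives $|F_{ab}(z)|\le e^{4sD}$. By Hadamard's three-circles theorem,
$$|F_{ab}(1)|\le\bar s^{\,-\beta d}e^{260sD},\qquad\text{where }\beta:=\frac{\log R}{\log(8R)} .$$
Finally, $\bar s^{\,\beta}=(8R)^{2\beta}=R^2=s$. $\square$

### 3.2 Closed trajectories

**Lemma 3.** *Let $B$ be a zero-one matrix of order at most $N$, and let $\mu>0$ satisfy $\rho(B)\le\mu$. Let $z_i$ be the eigenvalues of $B/\mu$. Then $\sum_i|z_i|^2\le N/\mu$, and $\operatorname{tr}\bigl((B/\mu)^j\bigr)\le N/\mu$ for all $j\ge1$. Moreover,*
$$\det(I-\zeta B/\mu)\ge(1-\zeta)^{N/\mu}\qquad\text{for }0\le\zeta<1 .$$

*Proof.* For $\mu'>\mu$, the vector $y:=(I-B/\mu')^{-1}\mathbf 1$ is positive and $By\le\mu'y$. The matrix with entries $B_{ab}\sqrt{y_b/y_a}$ is similar to $B$. Its squared Frobenius norm is $\sum_a(By)_a/y_a\le N\mu'$. By Schur's inequality, this bounds the sum of the squared moduli of the eigenvalues of $B$. Letting $\mu'\downarrow\mu$ proves the first claim.

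The trace bound follows for $j\ge2$ because $|z_i|\le1$, and for $j=1$ because $\operatorname{tr}B\le N$. The last claim follows from
$$-\log\det(I-\zeta B/\mu)=\sum_{j\ge1}\frac{\zeta^j}{j}\operatorname{tr}\bigl((B/\mu)^j\bigr).\qquad\square$$

We now return to the matrix $A$ of the BCN and put $\tau_j:=\lambda^{-j}\operatorname{tr}(A^j)$. By Lemma 3, $0\le\tau_j\le\Delta$. Let $\nu:=\lceil4\Delta\rceil$, so that $4\Delta\le\nu\le5\Delta$.

**Lemma 4.** *For every integer $r\ge8$ there is $k\in\{\nu+1,\dots,2\nu\}$ with $\tau_{rk}\ge e^{-25\Delta}$.*

*Proof.* By Lemma 3, at most $\nu$ eigenvalues of $A/\lambda$ have modulus at least $1/2$. One of them is $1$. Pad this list with zeros to length $\nu$, and apply Theorem 3 to the $r$th powers, with $k_0=\nu$. For some $k$ in the stated range, the contribution of these eigenvalues to $\tau_{rk}$ has modulus at least $(16e)^{-\nu}\ge e^{-4\nu}$.

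By Lemma 3, the contribution of the other eigenvalues has modulus at most
$$\Delta\,2^{2-rk}\le\nu\,2^{-8\nu}\le\tfrac12e^{-4\nu}.$$
Since $\tau_{rk}\ge0$, we conclude that $\tau_{rk}\ge\frac12e^{-4\nu}\ge e^{-25\Delta}$. $\square$

### 3.3 The upper bounds

*Proof of Theorem 4.* Let $\zeta:=1-1/H$ and $\theta:=e^{-70\Delta}$. Give every state the weight $\zeta/\lambda$. For $Y\subseteq V$, let $G_Y$ be the Green matrix of the graph induced on $Y$. For $c\in Y$,
$$G_Y(c,c)=\sum_{j\ge1}(A_Y^j)_{cc}\,(\zeta/\lambda)^{j-1}.$$
Let $\Lambda_Y(c)$ be the part of this sum with $j-1\ge4\Delta H$. It measures the long closed walks at $c$ that stay in $Y$.

*Step 1: choice of $c$.* The average of $G_V(c,c)$ over all states $c$ is
$$\Delta^{-1}\sum_{j\ge1}\tau_j\zeta^{j-1}\le H.$$

Apply Lemma 4 with $r=H,\dots,2H-1$. Some value of $k$ serves at least $H/\nu$ of these $r$. This gives at least $H/(5\Delta)$ distinct integers $j$ with
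$$4\Delta H+1\le j\le20\Delta H\qquad\text{and}\qquad\tau_j\ge e^{-25\Delta}.$$
Since $\zeta\ge e^{-2/H}$, each of them has $\zeta^{j-1}\ge e^{-40\Delta}$. The average of $\Lambda_V(c)$ is therefore at least $He^{-65\Delta}/(5\Delta^2)\ge He^{-67\Delta}$.

The average of $H+G_V(c,c)$ is at most $2H$. So we can fix a state $c$ such that, with $\Gamma:=H+G_V(c,c)$,
$$\Lambda_V(c)\ge e^{-68\Delta}\,\Gamma\ge(\Delta+2)\,\theta\,\Gamma.\tag{3}$$

*Step 2: choice of $Y$.* Start with $Y=V$. As long as some $a\in Y\setminus\{c\}$ satisfies $G_Y(c,a)G_Y(a,c)<\theta\Gamma$, delete one such state from $Y$.

The closed walks at $c$ that pass through $a$ contribute at most $G_Y(c,a)\,(\zeta/\lambda)\,G_Y(a,c)$ to $G_Y(c,c)$. Hence each deletion lowers $\Lambda_Y(c)$ by at most $\theta\Gamma/\lambda$, and all the deletions together lower it by at most $\Delta\theta\Gamma$. By (3), the final set satisfies
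$$\Lambda_Y(c)\ge2\theta\Gamma,\qquad G_Y(c,a)\,G_Y(a,c)\ge\theta^2\Gamma\quad\text{for all }a\in Y.\tag{4}$$
For $a=c$, the second inequality follows from the first and from $\Gamma\ge1$. In particular, the graph induced on $Y$ is strongly connected.

*Step 3: entropy.* We prove that for every set $Z$ containing $c$,
$$\Lambda_Z(c)\ge\theta\quad\Longrightarrow\quad h(Z)\ge h-\varepsilon.\tag{5}$$

Suppose that $\rho(A_Z)<\mu:=e^{-\varepsilon}\lambda$. Give the states of $Z$ the larger weight $\hat p:=e^{-\varepsilon/2}/\mu$, and let $\hat G$ be the resulting Green matrix. The total weight is at most $N/\mu\le2\Delta$. By Lemma 3,
$$\det(I-\hat pA_Z)\ge(1-e^{-\varepsilon/2})^{2\Delta}\ge(\varepsilon/4)^{2\Delta}.$$
Lemma 2, with $R=1$ and $D=2\Delta$, now gives $\hat G(c,c)\le e^{8\Delta}(4/\varepsilon)^{2\Delta}$.

The original weight $\zeta/\lambda$ is at most $e^{-\varepsilon/2}\hat p$, and every walk counted in $\Lambda_Z(c)$ has at least $4\Delta H$ interior entries. Therefore
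$$\Lambda_Z(c)\le e^{-2\varepsilon\Delta H}\,\hat G(c,c)\le\exp\bigl((-2\ell^2+2\ell+11)\Delta\bigr)<\theta,$$
because $\ell\ge7$. This proves (5). By (4), $h(Y)\ge h-\varepsilon$.

*Step 4: control time.* In the graph induced on $Y$, increase the weight of $c$ by $\kappa\ge0$, and call the new weight matrix $P_\kappa$. The determinant formula for a rank-one perturbation gives
$$\det(I-P_\kappa A_Y)=\det(I-\zeta A_Y/\lambda)\,\bigl(1-\kappa\,G_Y(c,c)\bigr).$$
We have $G_Y(c,c)\le\Gamma$. So, by Lemma 3, this determinant is at least $H^{-\Delta}/2$ for all $0\le\kappa\le1/(2\Gamma)$.

The number $\rho(P_\kappa A_Y)$ is an eigenvalue, depends continuously on $\kappa$, and is less than $1$ at $\kappa=0$. Since the determinant does not vanish, it stays below $1$ on the whole interval.

Take $\kappa=1/(2\Gamma)$. The total weight is at most $2\Delta$. Expand the new Green matrix in powers of $\kappa$ and keep only the linear term. This shows that its $(a,b)$ entry is at least $\kappa\,G_Y(a,c)\,G_Y(c,b)$. Proposition 7, with $D=2\Delta$ and $s=s_\varepsilon$, yields
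$$s^{\,d_Y(a,b)}\,G_Y(a,c)\,G_Y(c,b)\le4\Gamma H^{\Delta}e^{520s\Delta}\qquad\text{for all }a,b\in Y.\tag{6}$$

Multiply (6) by the same inequality with $a$ and $b$ exchanged, and use (4):
$$s^{\,d_Y(a,b)+d_Y(b,a)}\le16\,\theta^{-4}H^{2\Delta}e^{1040s\Delta}.$$
Taking logarithms gives $d_Y(a,b)+d_Y(b,a)\le2K(\varepsilon)\Delta$. $\square$

**Remark 3.** The extra weight on $c$ is what produces the optimal constant. Estimating $d_Y(a,c)$ and $d_Y(c,b)$ separately would incur the factor $H^\Delta$ twice in (6).

*Proof of Theorem 5.* Keep $c$, $Y$ and the notation of the preceding proof. Every row sum of $A$ is now at most $\lambda$, so every entry of $G_Y$ is at most $\sum_{k\ge0}\zeta^k=H\le\Gamma$. By (4),
$$G_Y(c,b)\ge\theta^2\qquad\text{for all }b\in Y.\tag{7}$$
Let
$$Z:=\{a\in Y:\ G_Y(a,c)\ge\theta\Gamma\}.$$
By (4), $c\in Z$. We show that $Z$ has the required properties.

Cut each closed walk at $c$ that stays in $Y$ but leaves $Z$ at its first state outside $Z$. An initial segment with $k$ steps contributes the factor $(\zeta/\lambda)^k$. This is at most the probability that a random walk from $c$, which picks successors uniformly, follows that segment. No such segment is a proper prefix of another, so these factors sum to at most $1$.

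For a segment that ends at $a\notin Z$, the continuations contribute $G_Y(a,c)<\theta\Gamma$ in total. Hence
$$\Lambda_Z(c)\ge\Lambda_Y(c)-\theta\Gamma\ge\theta\Gamma\ge\theta,$$
and (5) gives $h(Z)\ge h-\varepsilon$.

For $a,b\in Z$, inequalities (6) and (7) give
$$s^{\,d_Y(a,b)}\le4\,\theta^{-3}H^{\Delta}e^{520s\Delta}.$$
Thus $d(a,b)\le d_Y(a,b)\le K(\varepsilon)\Delta$. $\square$

### 3.4 Optimality

*Proof of Theorem 6.* Let $\alpha$ be the power of $2$ with $1/(2\ell)<\alpha\le1/\ell$, and put
$$t:=\Bigl\lfloor\frac{\ell-2\log\ell}{\log(1/\alpha)}\Bigr\rfloor .$$
For small $\varepsilon$ we have
$$\alpha^t\ge\ell^2\varepsilon,\qquad2\le t\le\ell,\qquad t=(1+o(1))K(\varepsilon),\qquad t\alpha=o(1).$$

(a) Take the BCN of Example 1 with this $t$ and with $w=\alpha N$, which is an integer. Then $N_0=(1-2t\alpha)N\ge N/2$, and $\Delta=1+o(1)$.

Suppose that $\lambda_1\ge e^{-\varepsilon}\lambda_2$. Since $\lambda_2\le N$, this implies $\lambda_2-\lambda_1\le\varepsilon N$. On the other hand, (1) gives, for small $\varepsilon$,
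$$\lambda_2-\lambda_1\ge N_0\,(w/\lambda_2)^t\,(2-e^{\varepsilon t})\ge N\alpha^t/4>\varepsilon N.$$
This contradiction shows that $\log\lambda_1<h-\varepsilon$.

If $Y$ misses a layer of a branch, then no cycle in $Y$ meets that branch, and so $h(Y)\le\log\lambda_1$. Hence a set with $h(Y)\ge h-\varepsilon$ meets every layer of both branches. It therefore contains states with $d(a,b)=2t=(2-o(1))K(\varepsilon)\Delta$.

(b) Let $v:=2^m$, $w:=\alpha v$ and $r:=\lfloor2^{n-m}/(1+t\alpha)\rfloor$. Arrange $r$ *units* in a cycle. Each unit has levels $0,\dots,t-1$. Level $0$ has $v-w$ states, and every other level has $w$ states.

The successors of a state are the $v-w$ states at level $0$ of its own unit, together with $w$ *forward* successors. From level $i<t-1$, the forward successors are the states at level $i+1$. From level $t-1$, they are $w$ fixed states at level $0$ of the next unit.

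This uses at most $rv(1+t\alpha)\le2^n$ states. Give each remaining state a single successor in the first unit. Every state in a unit has exactly $v$ successors, all of them in units. So $h=m\log2$ and $\Delta=2^{n-m}$.

A uniformly chosen successor is a forward one with probability $\alpha$. A random walk from any state of a unit therefore leaves that unit within $t$ steps with probability at least $\alpha^t$. By Theorem 2, applied to the $t$th power of its adjacency matrix, one unit has spectral radius at most
$$v\,(1-\alpha^t)^{1/t}\le v\,e^{-\alpha^t/t}<v\,e^{-\varepsilon}.$$

Consequently, a set with $h(Y)\ge h-\varepsilon$ contains a cycle that is not confined to one unit. Such a cycle meets every level of every unit. Steering from level $0$ of the first unit to level $t-1$ of the last takes at least $rt-1$ steps. Since $\Delta\ge\ell$, this is $(1-o(1))K(\varepsilon)\Delta$. $\square$

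### 3.5 Fixed-time controllability

Laschov and Margaliot (2014) stated the case $h=n\log2$ in terms of fixed-time controllability, where all transfers must take the same number of steps. Lemma 4 gives a result of this kind at every entropy. It bounds the size of the set rather than its entropy, and the trajectories may leave the set.

**Proposition 8.** *For every BCN and every $0<\varepsilon\le1$ there are a positive integer $j\le90\Delta/\varepsilon$ and a set of at least $e^{h-\varepsilon}$ states, any of which can be steered to any of them in exactly $j$ steps.*

*Proof.* Apply Lemma 4 with $r=\lceil8/\varepsilon\rceil$, and let $j:=rk$. Then $4\Delta r+1\le j\le10\Delta r\le 90\Delta/\varepsilon$.

For a state $c$, let $Z(c)$ be the set of successors of $c$ that can be steered to $c$ in exactly $j-1$ steps. Any state of $Z(c)$ can be steered, through $c$, to any state of $Z(c)$ in exactly $j$ steps.

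In a closed walk with $j$ steps, each state $c$ is followed by a member of $Z(c)$. Hence $\operatorname{tr}(A^j)\le N\max_c|Z(c)|^{\,j-1}$, and
$$\max_c|Z(c)|\ge\lambda\,(\tau_j/\Delta)^{1/(j-1)}\ge\lambda\,e^{-26/(4r)}\ge e^{h-\varepsilon}.\qquad\square$$

## 4 Conclusions

The topological entropy of a BCN carries a guarantee about control. All but $\varepsilon$ of it is concentrated on a set of states that is controllable in time $O_\varepsilon(2^ne^{-h})$. As $\varepsilon\to0$, the optimal coefficient is asymptotic to $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For BCNs with maximal entropy it is half as large, provided that the steering trajectory may leave the set.

We do not know whether this proviso can be removed from Theorem 5. We also do not know whether the factor $1/\varepsilon$ in Proposition 8 can be replaced by a logarithmic one. Finally, our construction uses the ASSR, whose size is exponential in $n$. It would be useful to find these sets directly from the update rules for the classes of networks that arise in biology.
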